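# The Optimal Space Exponent for Approximate Nearest Neighbor Search, Assuming the Curse of Dimensionality for Partial Match

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much space is needed for fast $(1+\epsilon)$-approximate nearest neighbor search. Kushilevitz, Ostrovsky and Rabani, and Indyk and Motwani, showed that $n^{O(1/\epsilon^2)}$ space suffices for search time polynomial in the dimension and in $\log n$. This exponent was known to be optimal only in restricted models, such as searches that read a constant number of memory cells. We show that it is optimal for arbitrary randomized data structures, provided that exact, worst-case partial match suffers from the curse of dimensionality. Specifically, an exponent $o(1/\epsilon^2)$, in the Hamming cube, in $\ell_1$ or in Euclidean space, would give partial match structures of size $n^{o(c)}$ and polylogarithmic search time in dimension $c\log n$. Earlier reductions give an exponent of about $1/\sqrt{\epsilon}$ from the same assumption. Our main tool is a code of constant rate in which every sparse set of message bits is protected, with constant relative distance, inside a small fraction of the codeword.

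# 1 Introduction

**Motivation.** The standard way around the curse of dimensionality in similarity search is to accept an approximate answer. Kushilevitz, Ostrovsky and Rabani [21] find a $(1+\epsilon)$-approximate nearest neighbor in time polynomial in the dimension $d$ and in $\log n$ (see also Indyk and Motwani [18]). They compress the query to $O(\epsilon^{-2}\log n)$ bits and store an answer for every possible compressed query. The resulting table has size $n^{O(1/\epsilon^2)}$.

Thus, approximation is used only to lower the dimension, and what remains is solved by exhaustive tabulation. It is natural to ask whether approximation can buy more. A data structure need not be a single table: it may read many cells, choose them adaptively, and combine them algebraically. We show that none of this improves the order of the exponent, unless it also beats exhaustive tabulation for a basic *exact* search problem.

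**The problem.** In $(1+\epsilon)$-approximate nearest neighbor search, the database is a list of $n$ points. Given a query, we must return the index of a point whose distance from the query is at most $1+\epsilon$ times the minimum. In *partial match*, the database is a list of $n$ strings in $\{0,1\}^d$. Given a query in $\{0,1,*\}^d$, we must find a string that agrees with it outside the $*$'s, or report that there is none. Up to a factor of two in the dimension, this is the online orthogonal vectors problem.

A *scheme* for either problem consists of a preprocessing procedure, which produces a bit string, and a search algorithm on a RAM whose words can address that string. Both may be randomized, and the preprocessing time is unrestricted. For each database and each query, the answer must be correct with probability at least $2/3$. We compare two exponents.

- $\sigma(\epsilon)$ is the infimum of all $s$ such that $(1+\epsilon)$-approximate nearest neighbor search in the Hamming cube has a scheme of size $n^s d^{O(1)}$ and search time $(d\log n)^{O(1)}$.
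- $\pi(c)$, for $c\ge1$, is the infimum of all $s$ such that partial match in dimension $d=\lceil c\log n\rceil$ has a scheme of size $O(n^s)$ and search time $(\log n)^{O(1)}$.

The hidden constants in these definitions may depend on $\epsilon$, $c$ and $s$. By [21], $\sigma(\epsilon)=O(\epsilon^{-2})$. Tabulating all $3^d$ queries gives $\pi(c)=O(c)$.

Partial match has long been believed to need space exponential in the dimension when the search is fast. Several quantitative versions of this belief are in use (see [6, 12, 20]). We work with the following one, which concerns only polylogarithmic search time.

**Partial Match Conjecture.** $\displaystyle\limsup_{c\to\infty}\pi(c)/c>0$.

**Our results.** Our main result (Theorem 11) is an unconditional inequality between the two exponents. There is an absolute constant $C$ such that, for all $c\ge1$ and all $\epsilon\le 1/400$,
$$\pi(c)\;\le\; C\left(\epsilon^{-8}+c\,\epsilon^2\sigma(\epsilon)\right).$$
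Hence the conjecture implies
$$\sigma(\epsilon)=\Theta(1/\epsilon^2).$$
The same conclusion holds in $\ell_1$ and in Euclidean space, so it covers all three settings of [21]. If we assume only that $\pi(c)\ge c^{1-o(1)}$, we still get $\sigma(\epsilon)\ge\epsilon^{-2+o(1)}$. The hard instances with $N$ points have dimension $O(\epsilon^{-2}\log N)$. For them, the table of all answers is optimal up to a polynomial.

We also treat slower searches. Suppose that a single scheme, working for all $\epsilon$, has space exponent $O(\epsilon^{-2+\alpha})$ and search time $n^{1-\alpha}\,\mathrm{poly}(d/\epsilon)$, for some $\alpha>0$. Then partial match has truly sublinear search time in space $2^{d^{1-\Omega(1)}}$, once $d$ exceeds a fixed power of $\log n$ (Theorem 6). For fixed $\epsilon$, a stronger form of the conjecture extends the bound $\Omega(1/\epsilon^2)$ to search time $n^{\epsilon^\beta}$, for any $\beta>0$ (Theorem 13). Finally, in $\ell_p$ with $p>2$ the conjecture forces the larger exponent $\Omega(\epsilon^{-p})$ (Theorem 14).

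The reductions are unconditional, but the lower bounds are not. Removing the assumption would require a superpolynomial in $d$ lower bound on the search time of an explicit static problem, which is far beyond known techniques.

**Related work.** Andoni, Indyk and Pătraşcu [5] proved that a search reading $t$ cells requires space $n^{\Omega(1/(t\epsilon^2))}$. This is tight for $t=O(1)$, but it says nothing once $t$ is a large multiple of $1/\epsilon^2$. The bounds of Panigrahy, Talwar and Wieder [22] deteriorate with $t$ in the same way. Andoni, Laarhoven, Razenshteyn and Waingarten [7] determined the whole time-space tradeoff in a model that captures data-independent hashing.

For unrestricted algorithms, Rubinstein [25] showed under the Strong Exponential Time Hypothesis that the preprocessing exponent must grow without bound as $\epsilon\to0$. He used the distributed PCP framework of Abboud, Rubinstein and Williams [1]. Gajulapalli, Golovnev, King and Saraogi [16] obtained such statements for space, from a nonuniform hypothesis. In Rubinstein's reduction, an exact problem in dimension $c\log n$ becomes an approximate problem with $\epsilon$ exponentially small in $c$. Chen and Williams [15] made $\epsilon$ inverse polynomial in $c$, and Abboud and Ron-Zewi [2] reached $\epsilon=\tilde\Theta(c^{-2})$. Under the Partial Match Conjecture, this relation yields the exponent $\tilde\Omega(\epsilon^{-1/2})$. Unlike our main reduction, these reductions also apply when all queries are given in advance. In that setting the dependence on $\epsilon$ achieved by hashing can in fact be beaten [3].

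Lower bounds for partial match were studied in [12, 20]. Pătraşcu [23] proved the space bound $2^{\Omega(d/t)}$ for $t$ probes, and the size bound $2^{\Omega(d)}$ for decision trees. Structures of size $2^{o(d)}$ with sublinear search time are known [6, 13, 14, 16], but their search time is far from polylogarithmic. For example, in nearly linear space it is $n^{1-1/\tilde O(c)}$ [6, 13]. These results do not contradict the conjecture.

**Our methods.** The reduction has three steps. First, we reduce partial match to instances in which each database entry inspects only a small fraction of the query. This step adapts the protocol of Babai, Frankl and Simon [8] for disjointness under product distributions, which was used for data structures in [6].

Second, we create a gap. We encode the query as an array with $B$ columns. Each database entry inspects one bit per row, and a single mismatch in the original instance becomes a mismatch in a constant fraction of the rows. As in [1, 25], we enumerate all accepting outcomes of the inspection, and as in [25], we use algebraic geometry codes. The new point is that *neither the rate nor the gap depends on $B$*. The array has $O(d)$ bits, so there are only $2^{O(d/B)}$ outcomes to enumerate.

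Third, we turn the inspection of one bit out of $B$ into a Hamming distance, with $\epsilon=\Theta(1/\sqrt B)$. For this we use the majority random access code (see [4]). A nearest neighbor structure on the enumerated outcomes then has size about $2^{O(d\epsilon^2\sigma(\epsilon))}$, which gives the main inequality.

Our code is related to batch codes [19], to their erasure-tolerant version [24], and to amortized locally decodable codes [11], though its guarantee differs from each of these. It combines two known devices. One is to decode several symbols along a single curve, as in [19]. The other is to reach a point over a large field along a curve defined over a subfield, as in the multipoint evaluation algorithm of Bhargava, Ghosh, Kumar and Mohapatra [10].

**Notation.** From now on, $n$ and $d$ refer to the partial match instance, and we assume $2\le n\le 2^d$. We put $u=2d$. The nearest neighbor instance has $N$ points, not necessarily distinct, in dimension $m$. We write $[u]=\{1,\dots,u\}$, and $\mathbf 1_Q$ for the indicator vector of a set $Q$. The Hamming distance is denoted by $H$, and $\log$ is to base 2. Sizes are measured in bits, and all sizes and search times are at least 1.

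# 2 From Partial Match to the Hypercube

In this section we give the first and third steps of the reduction. They already suffice when $\epsilon$ is allowed to decrease with $d$. We begin with an intermediate problem.

**Definition 1** *An* array *is a matrix $Y\in\{0,1\}^{v\times B}$. A* selector *is a function $J:[v]\to[B]$, and $Y_J\in\{0,1\}^v$ is the string whose $i$-th bit is $Y[i,J(i)]$. A* pattern *is a pair $\omega=(J,b)$, where $J$ is a selector and $b\in\{0,1\}^v$. Its* error *on $Y$ is $\mathrm{err}(\omega,Y)=H(Y_J,b)/v$.*

*For $0<\eta\le1$, the database of* $\eta$-gap search *is a list of $N$ patterns, and the query is an array $Y$. If some pattern has error $0$ on $Y$, we must return the index of a pattern with error less than $\eta$. Otherwise, any answer is allowed.*

Let $B$ be even. A *test* $\tau$ consists of a uniformly random row $i\in[v]$ and independent uniform signs $\rho_0,\rho_1,\dots,\rho_B\in\{\pm1\}$. Its values on an array and on a pattern are
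$$\tau(Y)=\mathrm{sign}\Big(\rho_0+\sum_{j=1}^B(-1)^{Y[i,j]}\rho_j\Big),\qquad \tau(J,b)=(-1)^{b_i}\rho_{J(i)} .$$
The sum has an odd number of terms, so it is never zero. Put
$$\lambda=2^{-B}\binom{B}{B/2}\ \ge\ \frac1{\sqrt{2B}},\qquad p_0=\frac{1-\lambda}2 .$$

**Lemma 2** *For every array $Y$ and pattern $\omega$, $\;\Pr[\tau(Y)\ne\tau(\omega)]=p_0+\lambda\cdot\mathrm{err}(\omega,Y)$.*

**Proof :** Fix the row $i$, and let $\rho'_j=(-1)^{Y[i,j]}\rho_j$ for $j\ge1$. Then $\tau(Y)$ is the majority of the independent uniform signs $\rho_0,\rho'_1,\dots,\rho'_B$. Its correlation with $\rho'_{J(i)}$ is the probability that the other $B$ signs sum to zero, which is $\lambda$. Also, $\tau(\omega)=\rho'_{J(i)}$ if $b_i=Y[i,J(i)]$, and $\tau(\omega)=-\rho'_{J(i)}$ otherwise. Averaging over $i$ gives $E[\tau(Y)\tau(\omega)]=\lambda(1-2\,\mathrm{err}(\omega,Y))$, which is equivalent to the claim. ■

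**Lemma 3** *Let $\epsilon\le\eta/(2\sqrt B)$ and $m=\lceil16B\eta^{-2}\ln(10N)\rceil$. Suppose that $(1+\epsilon)$-approximate nearest neighbor search among $N$ points of the $m$-dimensional cube has a scheme of size $S$ and search time $T$. Then $\eta$-gap search among $N$ patterns can be solved with success probability at least $3/5$, size $S+(mvB)^{O(1)}$ and search time $T+(mvB)^{O(1)}$.*

**Proof :** Choose and store $m$ independent tests. They map each array or pattern $x$ to a point $t(x)\in\{\pm1\}^m$. Build the nearest neighbor structure on the images of the patterns. Given $Y$, query it with $t(Y)$ and return its answer.

Fix $Y$ and a pattern $\omega^*$ of error $0$. Consider the inequalities
$$H(t(Y),t(\omega^*))\le (p_0+\lambda\eta/4)\,m,$$
$$H(t(Y),t(\omega))\ge (p_0+3\lambda\eta/4)\,m\quad\text{for each database pattern }\omega\text{ of error at least }\eta .$$
By Lemma 2 and Hoeffding's inequality, each one fails with probability at most $e^{-m\lambda^2\eta^2/8}\le 1/(10N)$. So all of them hold with probability at least $9/10$.

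The first threshold is positive and at most $m/2$, and the second exceeds it by $\lambda\eta m/2$. Their ratio is therefore at least $1+\lambda\eta>1+\epsilon$. Thus, when the inequalities hold, every approximate nearest neighbor of $t(Y)$ comes from a pattern of error less than $\eta$. The success probability is at least $\frac9{10}\cdot\frac23$. ■

Next we restate partial match in terms of sets. Identify $[u]$ with $[d]\times\{0,1\}$. Represent a database string $x$ by the set $A=\{(j,x_j):j\in[d]\}$, and a query $y$ by the set $Q=\{(j,e):y_j\in\{e,*\}\}$. Then $x$ matches $y$ if and only if $A\subseteq Q$.

**Definition 4** *For an integer $1\le w\le u$, the database of* $w$-narrow search *is a list of $n$ subsets of $[u]$, each of size at most $w$. The query is a set $Q\subseteq[u]$. A scheme is* safe *if it returns only indices of sets contained in $Q$, and returns such an index with probability at least $1/2$ whenever one exists.*

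We show that narrow search is enough to solve partial match. The idea is that an answer to a narrow search has only $\log n$ bits, yet it certifies $w$ elements of $Q$. We can therefore afford a separate structure for every possible history of answers.

**The data structure.** Let $A_1,\dots,A_n\subseteq[u]$ represent the partial match database. We build a tree whose nodes are labeled by sets $R\subseteq[u]$. The root is labeled $\emptyset$.

Consider a node labeled $R$. Let $A_i^R$ consist of the $w$ smallest elements of $A_i\setminus R$, or of all its elements if there are fewer than $w$. The node stores $R$ and $M=\lceil\log(3u+3)\rceil$ copies of a safe structure for $A_1^R,\dots,A_n^R$. All copies at all nodes are built independently. For each $i$ with $|A_i\setminus R|>w$, the node has an $i$-th child, labeled $R\cup A_i^R$. We also store the sets $A_1,\dots,A_n$.

A label at depth $j$ has exactly $jw$ elements. So the depth is at most $u/w$, and the tree fits in a complete $n$-ary tree with at most $2n^{u/w}$ nodes.

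## 2.1 The Search Algorithm

Given $Q$, start at the root. At a node labeled $R$, query all $M$ copies with $Q$. If none returns an index, report that there is no match. Otherwise, let $i$ be the first index returned. If $|A_i\setminus R|\le w$, output $i$. If not, move to the $i$-th child.

**Lemma 5** *If $w$-narrow search has a safe scheme of size $S$ and search time $T$, then partial match has a scheme of size $n^{u/w}S\,d^{O(1)}$ and search time $T\,d^{O(1)}$.*

**Proof :** The bounds on size and time follow from the number of nodes and the depth. Since the narrow scheme is safe, every visited label is contained in $Q$. If we output $i$ at a node labeled $R$, then $A_i\subseteq R\cup A_i^R\subseteq Q$. So we never output a wrong index.

Suppose that $A_i\subseteq Q$ for some $i$. Then $A_i^R\subseteq Q$ for every $R$, so every narrow search has a solution. Whether a node is reached depends only on the random choices at its ancestors. Given that it is reached, all of its copies fail with probability at most $2^{-M}$. There are at most $u+1$ levels, so we report no match with probability at most $(u+1)2^{-M}\le1/3$. ■

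Lemmas 3 and 5 give our first theorem.

**Theorem 6** *Let $0<\alpha<1$. Suppose that there is a scheme for $(1+\epsilon)$-approximate nearest neighbor search in the cube which, for all $N$, $m$ and $\epsilon\in(0,1)$, has size $(Nm)^{O(\epsilon^{-2+\alpha})}$ and search time $N^{1-\alpha}(m/\epsilon)^{O(1)}$, with hidden constants independent of $\epsilon$. Then partial match has a scheme of size $(nd)^{O(d^{1-\alpha/6})}$ and search time $n^{1-\alpha}d^{O(1)}$. For $d\ge(\log n)^{12/\alpha}$, the size is $2^{O(d^{1-\alpha/12})}$.*

**Proof :** Let $w=\lceil u^{\alpha/6}\rceil$. We construct a safe scheme for $w$-narrow search. If some database set is empty, we always return it. Otherwise, use arrays with $v=w$ rows and $B=u$ columns. Map $Q$ to the array all of whose rows equal $\mathbf 1_Q$. Map a database set $A$ to a pattern whose selector has image $A$ and whose bits are all 1. The error is $0$ if $A\subseteq Q$, and at least $1/w$ otherwise.

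Apply Lemma 3 with $N=n$, $\eta=1/w$ and $\epsilon=1/(2w\sqrt u)$, and check that the returned set is contained in $Q$. Here $m$ and $1/\epsilon$ are polynomial in $d$, and
$$\epsilon^{-2+\alpha}=O(w^2u^{1-\alpha/2})=O(u^{1-\alpha/6}).$$
Since $u/w\le u^{1-\alpha/6}$ as well, Lemma 5 completes the proof. ■

# 3 The Optimal Exponent for Fixed $\epsilon$

The proof of Theorem 6 uses the gap $\eta=1/w$, so $\epsilon$ tends to zero as the database grows. To keep $\epsilon$ fixed we need a constant gap. To get a tight exponent, we must create this gap while lengthening the query by only a constant factor. In this section we construct a code that does so.

**Notation.** We use standard facts on function fields (see [26]). Let $F$ be a function field of genus $g$ with constant field $K$, and fix a rational place $P_\infty$. For an integer $D\ge0$, let $\mathcal L(D)$ be the $K$-linear space of functions that have a pole of order at most $D$ at $P_\infty$ and no other pole. Such a function has a value in $K$ at every other rational place.

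- **(F1)** If $f\in\mathcal L(D)$ and $f'\in\mathcal L(D')$, then $ff'\in\mathcal L(D+D')$.
- **(F2)** A nonzero function in $\mathcal L(D)$ vanishes at no more than $D$ rational places.
- **(F3)** If $P_1,\dots,P_j$ are distinct rational places other than $P_\infty$, and $D\ge j+2g-1$, then evaluation at these places maps $\mathcal L(D)$ onto $K^j$. This follows from the Riemann-Roch theorem.

We need function fields with many rational places, in a family whose sizes grow by factors of two. We obtain them from the Garcia-Stichtenoth tower by inserting intermediate fields, a device used by Ballet [9].

**Lemma 7** *Let $G\ge\ell\ge4$ be powers of two. There is a function field with constant field $\mathbb F_{\ell^2}$, genus at most $G$, and at least $(\ell-1)G$ rational places.*

**Proof :** Garcia and Stichtenoth [17] construct a tower $F_1\subset F_2\subset\cdots$ of function fields with constant field $\mathbb F_{\ell^2}$ that has the following properties. Each extension $F_{i+1}/F_i$ is Galois of degree $\ell$. The genus of $F_i$ is at most $\ell^i$. There are $\ell^2-\ell$ rational places of $F_1$ that split completely in every $F_i$.

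A group of order $\ell$ is a 2-group, so it has subgroups of every order dividing $\ell$. Hence, for some $i$, there is a field $F$ with $F_i\subseteq F\subseteq F_{i+1}$ and $[F:F_1]=G/\ell$. The $\ell^2-\ell$ places split completely in $F$, which gives $(\ell-1)G$ rational places. Since $[F_{i+1}:F]=\ell^{i+1}/G$, the Hurwitz genus formula gives
$$g(F)-1\ \le\ \frac{g(F_{i+1})-1}{[F_{i+1}:F]}\ <\ G.\qquad ■$$

The next lemma is the heart of the reduction. The main theorem uses only the case $k=2$; larger values are used in Section 4. Put $C_k=64(12k^2)^k$.

**Lemma 8** *Let $k\ge2$ be an integer, let $r\ge6k^2$ be a power of two, and let $B=r^{k-1}$. For every $u\ge r^{2k+3}$ there are an integer $v\le C_ku/B$ and an $\mathbb F_2$-linear map*
$$E:\{0,1\}^u\to\{0,1\}^{v\times B}$$
*with the following property. For every $A\subseteq[u]$ with $|A|\le\lceil u/r^{k+2}\rceil$ there is a selector $J_A$ such that, whenever $z\in\{0,1\}^u$ has a 1 in some position of $A$, the string $E(z)_{J_A}$ has at least $v/32$ ones.*

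Here is the idea. We represent the message by a family of low-degree polynomials in $k$ variables, one for each place. A set $A$ determines one evaluation point for each place, in such a way that the resulting values form a codeword of large distance containing the bits in $A$. The field $K$ must be large for enough places to exist, so storing the polynomials on all of $K^k$ would ruin the rate. Instead, we store them only on $\mathbb F_r^k$, where $\mathbb F_r$ is a small subfield. We reach each evaluation point along a curve defined over $\mathbb F_r$.

**Proof :** *Parameters.* Let
$$a=2k+2,\qquad \ell=r^{k+1},\qquad K=\mathbb F_{r^a}=\mathbb F_{\ell^2},\qquad \kappa=a\log r,\qquad h=\Big\lfloor\frac r{2ak}\Big\rfloor .$$
Identify $K$ with $\{0,1\}^\kappa$ as a vector space over $\mathbb F_2$. Since $2ak\le6k^2\le r$, we have $h\ge1$, and hence $h\ge r/(12k^2)$. Also $h^k\le r^k/a$, so $\kappa h^k\le r^{k+1}$. Let $G$ be the least power of two with $\kappa h^krG\ge u$. Then
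$$G\ge u/r^{k+2}\ge\ell,\qquad\qquad \kappa h^krG<2u. \tag{1}$$

Take the function field of Lemma 7, and fix a set $I\subseteq\mathbb F_r$ of size $h$. Choose the following rational places, all distinct:

- a place $P_\infty$;
- a set $\mathcal P$ of $4rG$ *evaluation places*;
- for each $y\in I^k$, a set $\mathcal M_y$ of $rG$ *message places*.

There are enough places, because $h^kr\le\ell/6$ and $4r+2\le\ell/2$. For $P\in\mathcal M_y$, write $y(P)=y$.

Finally, fix an $\mathbb F_2$-linear map $\Gamma:K\to\{0,1\}^{8\kappa}$ that sends every nonzero element to a string with at least $2\kappa$ ones. Such a map exists: by Hoeffding's inequality, a random linear map fails with probability at most $2^\kappa e^{-\kappa}<1$.

*The encoding.* Pad $z$ with zeros and cut it into $h^krG$ symbols of $\kappa$ bits, one symbol $z(P)\in K$ for each message place $P$. By (F3), for each $y\in I^k$ there is a function
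$$f_y\in\mathcal L((r+2)G)\quad\text{with}\quad f_y(P)=z(P)\ \text{ for all }P\in\mathcal M_y .$$
We choose $f_y$ by a fixed linear right inverse of the evaluation map, so it depends linearly on $z$.

Let $\Lambda_y\in\mathbb F_r[Z_1,\dots,Z_k]$ be the polynomial of degree less than $h$ in each variable that equals 1 at $y$ and 0 on the rest of $I^k$. For each rational place $P\ne P_\infty$, define
$$\Psi_P=\sum_{y\in I^k}f_y(P)\,\Lambda_y\ \in\ K[Z_1,\dots,Z_k].$$
For every message place $P$ we then have
$$\Psi_P(y(P))=z(P). \tag{2}$$

The rows of $E(z)$ are indexed by the triples $(P,s,e)\in\mathcal P\times\mathbb F_r\times[8\kappa]$. Its columns are indexed by $(s_2,\dots,s_k)\in\mathbb F_r^{k-1}$. The corresponding entry is the $e$-th bit of
$$\Gamma\big(\Psi_P(s,s_2,\dots,s_k)\big).$$
This map is $\mathbb F_2$-linear. It has $v=32\kappa r^2G$ rows, so by (1),
$$vB=32\,(r/h)^k\cdot\kappa h^krG\ \le\ 64(12k^2)^k\,u=C_ku.$$

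*The selector.* Let $\mathcal A$ be the set of message places whose symbols contain a position of $A$. Since $G$ is an integer, (1) gives $|\mathcal A|\le G$. By (F3), there are $X_1,\dots,X_k\in\mathcal L(3G)$ with
$$(X_1(P),\dots,X_k(P))=y(P)\qquad\text{for all }P\in\mathcal A. \tag{3}$$

Call an evaluation place $P$ *good* if $X_1(P)$ generates $K$ over $\mathbb F_r$. We claim that $X_1$ can be chosen so that at least $3/4$ of the evaluation places are good. Choose it uniformly among the functions in $\mathcal L(3G)$ that take the prescribed values on $\mathcal A$. For each $P\in\mathcal P$, the value $X_1(P)$ is uniform in $K$, by (F3) applied to $\mathcal A\cup\{P\}$. The proper subfields of $K$ that contain $\mathbb F_r$ have at most $\sum_{j\le a/2}r^j\le2\ell$ elements altogether. So $P$ fails to be good with probability at most $2/\ell\le1/4$, and the claim follows by averaging. Fix such an $X_1$.

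Let $P$ be good, and write $\theta_P=X_1(P)$. The elements $1,\theta_P,\dots,\theta_P^{a-1}$ form a basis of $K$ over $\mathbb F_r$. Hence, for $i=2,\dots,k$, there is a polynomial $\xi_{P,i}\in\mathbb F_r[Z]$ of degree less than $a$ with $\xi_{P,i}(\theta_P)=X_i(P)$. Define
$$J_A(P,s,e)=\big(\xi_{P,2}(s),\dots,\xi_{P,k}(s)\big)\in\mathbb F_r^{k-1}.$$
On the rows whose place is not good, define $J_A$ arbitrarily. The selector depends on $A$ and not on $z$.

*The distance.* Suppose that $z$ has a 1 in a position of $A$. Consider the function
$$\Phi=\sum_{y\in I^k}f_y\cdot\Lambda_y(X_1,\dots,X_k).$$
We have $(r+2)G+3Gk(h-1)\le2rG$, so $\Phi\in\mathcal L(2rG)$ by (F1). At each rational place $P\neq P_\infty$,
$$\Phi(P)=\Psi_P(X_1(P),\dots,X_k(P)).$$
By (2) and (3), $\Phi(P)=z(P)$ for all $P\in\mathcal A$. Thus $\Phi\ne0$, and by (F2) it vanishes at no more than half of the evaluation places. It follows that at least $1/4$ of the evaluation places are good and satisfy $\Phi(P)\ne0$.

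Fix such a place $P$. The univariate polynomial
$$\varphi(Z)=\Psi_P\big(Z,\xi_{P,2}(Z),\dots,\xi_{P,k}(Z)\big)\in K[Z]$$
has degree at most $ak(h-1)\le r/2$. It is nonzero, since $\varphi(\theta_P)=\Phi(P)$. So $\varphi(s)\ne0$ for at least half of the elements $s\in\mathbb F_r$.

The entry selected in row $(P,s,e)$ is the $e$-th bit of $\Gamma(\varphi(s))$. When $\varphi(s)\neq0$, this bit is 1 for at least $1/4$ of the indices $e$. The fraction of selected entries that equal 1 is therefore at least $\frac14\cdot\frac12\cdot\frac14=\frac1{32}$. ■

**The data structure.** Fix $k,r,B,v$ and $E$ as in Lemma 8, and let $w=\lceil u/r^{k+2}\rceil$. We describe a structure for $w$-narrow search on the sets $A_1,\dots,A_n$. For each $i$, let
$$\mathcal W_i=\left\{\left(J_{A_i},\,E(\mathbf 1_{Q'})_{J_{A_i}}\right)\ :\ A_i\subseteq Q'\subseteq[u]\right\}.$$
These patterns share a selector, so $1\le|\mathcal W_i|\le2^v$. List them, with repetitions, as a block of exactly $2^v$ patterns. The $n$ blocks form a list of $N=n2^v$ patterns, and the index of a pattern determines its block.

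We store the structure of Lemma 3 for this list, with $\eta=1/32$. We also store the sets $A_i$ and the matrix of $E$. In particular, the search algorithm does no computation in the function field.

## 3.1 The Search Algorithm

Given $Q$, compute $Y=E(\mathbf 1_Q)$ and run the gap search on $Y$. If the answer lies in block $i$ and $A_i\subseteq Q$, return $i$. Otherwise, return nothing.

**Lemma 9** *This scheme for $w$-narrow search is safe.*

**Proof :** The final check rules out wrong indices. Suppose that $A_j\subseteq Q$ for some $j$. Taking $Q'=Q$ shows that $\mathcal W_j$ contains a pattern of error 0 on $Y$. So with probability at least $3/5$, the gap search returns a pattern of error less than $1/32$.

It remains to show that no such pattern lies in a block $i$ with $A_i\not\subseteq Q$. Let $Q'\supseteq A_i$. Then $z=\mathbf 1_Q\oplus\mathbf 1_{Q'}$ has a 1 in a position of $A_i$. By linearity and Lemma 8, the arrays $E(\mathbf 1_Q)$ and $E(\mathbf 1_{Q'})$ differ in at least $v/32$ of the entries selected by $J_{A_i}$. Hence every pattern in $\mathcal W_i$ has error at least $1/32$. ■

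Placing this structure at the nodes of the tree of Section 2 gives the full reduction.

**Theorem 10** *Let $k\ge2$, let $r\ge6k^2$ be a power of two, and let $B=r^{k-1}$. Let $\epsilon\le1/(64\sqrt B)$, $\;2d\ge r^{2k+3}$ and $2\le n\le2^d$. There are integers*
$$N\le n\,2^{2C_kd/B}\qquad\text{and}\qquad m=\lceil2^{14}B\ln(10N)\rceil$$
*for which the following holds. Any scheme of size $S$ and search time $T$ for $(1+\epsilon)$-approximate nearest neighbor search among $N$ points of the $m$-dimensional cube yields a scheme for partial match on $n$ strings of length $d$, with*
$$\text{size}\quad n^{r^{k+2}}(S+n)\,d^{O(1)}\qquad\text{and search time}\quad T\,d^{O(1)}.$$
*The hidden constants are absolute.*

**Proof :** Use the structure above, with $u=2d$ and $N=n2^v$. The bound on $N$ follows from Lemma 8. The conditions on $\epsilon$ and $m$ are those of Lemma 3 for $\eta=1/32$.

We have $B\le u$ and $C_k\le64(2r)^k\le u$. So $v$, $\log N$ and $m$ are bounded by a fixed polynomial in $d$. By Lemmas 3 and 9, $w$-narrow search has a safe scheme of size $S+nu+d^{O(1)}$ and search time $T+d^{O(1)}$. Now apply Lemma 5, using $u/w\le r^{k+2}$. ■

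We can now prove the main result.

**Theorem 11** *There is an absolute constant $C$ such that, for all $c\ge1$ and $0<\epsilon\le1/400$,*
$$\pi(c)\le C\left(\epsilon^{-8}+c\,\epsilon^2\sigma(\epsilon)\right).$$

**Proof :** Take $k=2$, and let $B=r$ be the largest power of two that is at most $(64\epsilon)^{-2}$. Then $r\ge32$ and $r>2^{-13}\epsilon^{-2}$.

Fix $s>\sigma(\epsilon)$, let $d=\lceil c\log n\rceil$, and let $n$ grow. For large $n$, Theorem 10 applies with $N=O(n^{1+2C_2c/r})$ and $m=O(\log n)$. By the definition of $\sigma$, we may take $S=N^s(\log n)^{O(1)}$ and $T=(\log n)^{O(1)}$. The resulting partial match scheme has polylogarithmic search time. Taking $s$ arbitrarily close to $\sigma(\epsilon)$, its size gives
$$\pi(c)\ \le\ r^4+1+\Big(1+\frac{2C_2c}r\Big)\sigma(\epsilon). \tag{4}$$
Finally, $r=\Theta(\epsilon^{-2})$, and $\sigma(\epsilon)=O(\epsilon^{-2})$ by [21]. ■

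**Corollary 12** *As $\epsilon\to0$, the following hold.*

1. *If the Partial Match Conjecture is true, then $\sigma(\epsilon)=\Theta(\epsilon^{-2})$.*
2. *If $\pi(c)\ge c^{1-o(1)}$ as $c\to\infty$, then $\sigma(\epsilon)=\epsilon^{-2+o(1)}$.*

**Proof :** The upper bounds are from [21]. For the first claim, fix $\epsilon$, divide the inequality of Theorem 11 by $c$, and let $c\to\infty$. This gives $C\epsilon^2\sigma(\epsilon)\ge\limsup_c\pi(c)/c$. For the second claim, take $c=\epsilon^{-10}$. This gives $\epsilon^{-10+o(1)}\le C\epsilon^{-8}(1+\sigma(\epsilon))$. ■

**Remark:** The reduction uses the nearest neighbor scheme as a black box, and $N$ is polynomial in $n$ for fixed $c$ and $\epsilon$. So Theorem 11 remains true if the search times in the definitions of $\sigma$ and $\pi$ are both multiplied by $n^{o(1)}$. It also remains true if both are measured by the number of bits read, with free computation.

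# 4 Extensions

We now apply the reduction to slower searches and to other distances.

**Polynomial search time:** Increasing $k$ reduces the blowup in the number of points, at the cost of a constant factor in the rate. This gives a lower bound for fixed $\epsilon$ and polynomial search time, from the corresponding assumption on partial match.

**Theorem 13** *Suppose that there is $\gamma\in(0,1)$ such that, for all sufficiently large $c$, partial match in dimension $\lceil c\log n\rceil$ has no scheme of size $O(n^{\gamma c})$ and search time $O(n^\gamma)$. Then for every $\beta>0$ there is $\gamma'>0$ such that, for all sufficiently small $\epsilon$, $(1+\epsilon)$-approximate nearest neighbor search in the cube has no scheme of size $N^{\gamma'/\epsilon^2}m^{O(1)}$ and search time $N^{\epsilon^\beta}m^{O(1)}$.*

**Proof :** Fix $k\ge2$ with $6/(k-1)<\beta$, and put $\gamma'=\gamma/(12\cdot2^{k+11}C_k)$. Let $r$ be the largest power of two with $B=r^{k-1}\le(64\epsilon)^{-2}$. Then $\epsilon^{-2}\le2^{k+11}B$, and $r\ge6k^2$ when $\epsilon$ is small.

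Set $c=4r^{k+2}/\gamma$. This exceeds $B$, and it tends to infinity as $\epsilon\to0$. In Theorem 10 we then have $N=O(n^L)$, where
$$L=3C_kc/B=12C_kr^3/\gamma=O(\epsilon^{-6/(k-1)}).$$
Suppose that the nearest neighbor scheme exists. Up to polylogarithmic factors, the resulting partial match scheme has size exponent at most
$$r^{k+2}+1+L\gamma'\epsilon^{-2}\ \le\ \frac{\gamma c}4+\frac{\gamma c}4+\frac{\gamma c}4\ <\ \gamma c.$$
Its time exponent is at most $L\epsilon^\beta$, which is less than $\gamma$ for small $\epsilon$. This contradicts the assumption. ■

**$\ell_1$ and Euclidean spaces:** On the cube, the $\ell_p$ distance is $H^{1/p}$. For $1\le p\le2$ and $\epsilon\le1$ we have $(1+\epsilon)^p\le1+3\epsilon$. So a $(1+\epsilon)$-approximate nearest neighbor in $\ell_p$ is a $(1+3\epsilon)$-approximate nearest neighbor in Hamming distance, and all our lower bounds carry over. In particular, under the Partial Match Conjecture the exponents of [21] for $\ell_1$ and $\ell_2$ are optimal up to a constant factor.

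**$\ell_p$ for $p>2$:** These norms detect one wrong entry in a row more easily, and the lower bound grows accordingly. Define $\sigma_p(\epsilon)$ like $\sigma(\epsilon)$, with $\ell_p$ in place of the cube. (It is infinite if there is no such scheme.)

**Theorem 14** *If the Partial Match Conjecture is true, then $\sigma_p(\epsilon)=\Omega(\epsilon^{-p})$ as $\epsilon\to0$, for every fixed $p\ge2$.*

**Proof :** We replace the tests of Lemma 3 by a direct embedding into $\mathbb R^{v\times B}$. Let $\delta=1/\lceil B^{1/p}\rceil$, so that $\frac12B^{-1/p}\le\delta\le B^{-1/p}$. Map an array $Y$ to the vector $y$ with entries $\delta(-1)^{Y[i,j]}$. Map a pattern $\omega=(J,b)$ to the vector $x$ that has $(-1)^{b_i}$ at position $(i,J(i))$ for each $i$, and 0 elsewhere. Then
$$\frac1v\|x-y\|_p^p=(B-1)\delta^p+(1-\delta)^p+\mathrm{err}(\omega,Y)\big((1+\delta)^p-(1-\delta)^p\big).$$
The first two terms have a positive sum that is at most 2. Since $p\ge2$, we have $(1+\delta)^p-(1-\delta)^p\ge2p\delta$. So passing from error 0 to error at least $1/32$ multiplies $\|x-y\|_p^p$ by at least $1+p\delta/32$.

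If $\epsilon\le1/p$ and $\epsilon\le B^{-1/p}/130$, then
$$(1+\epsilon)^p\le1+2p\epsilon<1+p\delta/32.$$
In that case, approximate nearest neighbor search solves $\frac1{32}$-gap search.

For small $\epsilon$, take $k=2$, and let $B=r$ be the largest power of two that is at most $(130\epsilon)^{-p}$. The dimension is $vB=O(d)$, and the coordinates belong to a fixed finite set of rationals. The proofs of Theorem 10 and of inequality (4) now apply with $\sigma_p$ in place of $\sigma$. Dividing (4) by $c$ and letting $c\to\infty$ gives
$$\sigma_p(\epsilon)\ \ge\ \frac r{2C_2}\,\limsup_{c\to\infty}\frac{\pi(c)}c\ =\ \Omega(\epsilon^{-p}).\qquad ■$$

**What remains open:** Theorem 6 covers every truly sublinear search time, but it lets $\epsilon$ decrease with the input size. Theorem 13 keeps $\epsilon$ fixed, but it reaches only search time $N^{\epsilon^\beta}$. We do not obtain the exponent $\Omega(1/\epsilon^2)$ for fixed $\epsilon$ and search time $N^{0.99}$. We also do not know whether partial match can be replaced by exact nearest neighbor search in the cube. Together with the dimension reduction of [21], that would make the exact and approximate problems equivalent.
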